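# NEARLY CONSISTENT HORN CARDINALITY RULES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how tight the convex hull representation of Horn cardinality rules is for a whole system of rules that need not be consistent. If the linear relaxation violates at most a fraction $\varepsilon$ of the rules, then a randomized rounding violates an expected fraction $O(1/\log(1/\varepsilon))$, however long the rules are. For ordinary Horn clauses, the worst case for this relaxation is $(1+o(1))/\log_2(1/\varepsilon)$ as $\varepsilon\to0$. For cardinality rules it is larger by a bounded factor. We characterize the classes of monotone antecedents for which the worst case tends to zero. Combined with a structure theorem of Barto and Kozik, our method also gives the bound $O(1/\log(1/\varepsilon))$ for every finite constraint language of bounded width, which answers a question of theirs.

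## 1 Introduction

A large rule base is seldom free of conflicts. When it is placed in a mixed integer programming model, one therefore allows each rule to be violated at a price. The linear relaxation must then say something useful about how many rules have to be given up.

Hooker and Yan [9] studied *Horn cardinality rules*, of the form

> If at least $k$ of $x_1,\ldots,x_m$ are true, then $y$ is true.

They described the convex hull of one rule, and they asked which properties of ordinary Horn clauses carry over to systems of rules. Their starting point was that a formula can be loosely represented even when each of its parts is tightly represented. The same doubt applies to their own representation. We settle it for the problem of minimizing violations:

> If the relaxation violates a fraction $\varepsilon$ of the rules, what fraction must a true-false assignment violate?

For clauses of bounded length, the usual method rounds at a random threshold on a logarithmic scale. Its error grows with the length. Breaking a long rule into short clauses does not help, because one violated clause may then defeat the whole rule.

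We round each variable independently, with a probability that varies gradually around the threshold, and we add up the error of a rule over all scales. The sum is bounded by an absolute constant. As $\varepsilon\to0$, the worst-case violation is $(c+o(1))/\ln(1/\varepsilon)$ with $c=\ln 2$ for Horn clauses. For cardinality rules it lies between the values given by $c=1$ and $c=1.3$; we do not determine the exact constant. If the antecedents carry arbitrary positive integer coefficients, $c=2$ gives an upper bound.

The study of nearly satisfiable Horn formulas began with Zwick [14]. He obtained $O(1/\log(1/\varepsilon))$ for clauses of bounded length and $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$ in general. To our knowledge the second bound has not been improved. Guruswami and Zhou [8] proved, under the Unique Games Conjecture, that no polynomial algorithm beats the order $1/\log(1/\varepsilon)$ even for three literals. Our lower bounds borrow their arrangement of variables in levels. Threshold rounding was extended to other constraints of bounded arity in [5, 7, 12]. Barto and Kozik [4] obtained $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$ for all languages of bounded width, and asked whether the factor $\log\log(1/\varepsilon)$ can be removed. Convex hulls of more general single rules appear in [1, 13]. The facets of Hooker and Yan have the form of knapsack cover inequalities. We use the standard device of applying these to the variables that rounding fixes with certainty [2, 3, 6, 11].

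Section 2 sets up the relaxation and shows that no short list of inequalities in the original variables can replace the convex hull. Section 3 gives the rounding algorithm, and Section 4 the lower bounds. Section 5 treats other kinds of rules. We close with some open questions.

## 2 Representation of Horn Cardinality Rules

We write a Horn cardinality rule as
$$(x_i : i\in A)_k\Rightarrow y ,$$
where $0\le k\le m=|A|$, and $y$ is either a variable outside $A$ or the constant *false*. It is a *Horn clause* if $k=m$, and a *fact* if $k=m=0$. The clause $x\Rightarrow\mathit{false}$ is a *denial*.

A *threshold rule* has the antecedent $\sum_{i\in A}a_ix_i\ge k$, with positive integers $a_i$ and an integer $0\le k\le a(A)$. Here $a(S)=\sum_{i\in S}a_i$. Cardinality rules are the case $a_i=1$.

It is convenient to measure falsity, so we put $u_i=1-x_i$ and $u_y=1-y$. A *blocker* of a monotone antecedent is a set $B\subseteq A$ whose falsity makes the antecedent false. For a threshold rule this means $a(B)\ge r$, where
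$$r=a(A)-k+1 .$$

A *system* is a finite set of rules with nonnegative weights $w_j$ that sum to 1. Let OPT be the least weight violated by a 0-1 assignment. Give rule $j$ a variable $v_j$, and require $(u,v_j)$ to lie in the convex hull of the 0-1 points at which the rule holds or $v_j=1$. Let LP be the minimum of $\sum_jw_jv_j$ under these constraints. Clearly $\mathrm{LP}\le\mathrm{OPT}$.

When discussing one rule we drop the index $j$ and write
$$t=\max(u_y-v,0).$$
For cardinality rules, the next lemma is the description in [9] with a violation variable added.

**Lemma 1** *Consider a rule with a monotone antecedent. A point of the unit cube lies in its convex hull if and only if either $t=0$, or $u\ge tp$ on $A$ for some convex combination $p$ of incidence vectors of blockers. For a cardinality rule this condition is*
$$\sum_{i\in A}\min(u_i,t)\ge rt. \tag{1}$$

*Proof.* In a convex combination of feasible 0-1 points, those with $u_y=1$ and $v=0$ have total coefficient at least $t$. At each of them the false antecedents form a blocker. This proves necessity.

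Conversely, every point with $u_y\le v$ is in the hull, which settles $t=0$. Let $t>0$. Supersets of blockers are blockers, so we may raise $p_i$ to $\min(u_i,t)/t$. The given point is then $t$ times the point $(u,u_y,v)=(p,1,0)$, plus $1-t$ times a point of the cube with $u_y=v$. Both are in the hull.

For a cardinality rule, the possible $p$ are the points of $[0,1]^A$ with $\sum p_i\ge r$. This gives (1). □

Condition (1) is expressed by $O(m)$ linear constraints in additional continuous variables $t'$ and $s_i$:
$$t'\ge u_y-v,\qquad t'\ge0,\qquad s_i\le u_i,\qquad s_i\le t',\qquad \sum_i s_i\ge rt'. \tag{2}$$

For a threshold rule and any $S\subseteq A$ with $a(S)<r$, we have the knapsack cover inequality
$$\sum_{i\in A\setminus S}\min\bigl(a_i,\,r-a(S)\bigr)\,u_i\ \ge\ \bigl(r-a(S)\bigr)(u_y-v). \tag{3}$$
It is valid because the right side is positive at a feasible 0-1 point only if the false antecedents form a blocker. With $a_i=1$ and $v=0$, these are the inequalities of [9].

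Theorem 5 of [9] states that the single inequality with $S=\emptyset$ already decides consistency. This needs a correction. The rules
$$x_1,\qquad x_2,\qquad (x_1,x_2,x_3)_2\Rightarrow y,\qquad y\Rightarrow y',\qquad (y,y')_2\Rightarrow\mathit{false}$$
are inconsistent, yet $x=(1,1,0)$ and $y=y'=1/2$ satisfy their single inequalities. The statement is true for the convex hull. Indeed, if all $v_j=0$, then Lemma 1 shows that making $x_i$ false exactly when $u_i>0$ satisfies every rule.

Adding polynomially many inequalities in the original variables does not repair the example. We show this with a hiding set argument in the sense of [10].

**Theorem 1** *Let $m=8n$ and $k=3n+1$. Represent $(x_1,\ldots,x_m)_k\Rightarrow y$ by variable bounds and fewer than $e^{n/2}$ valid inequalities in $x,y$. Then some system consisting of this rule and Horn clauses has a feasible relaxation with no violations, although $\mathrm{OPT}\ge1/7$.*

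*Proof.* By Hoeffding's inequality, at most a fraction $e^{-n/2}$ of the words in $\{0,1\}^{4n}$ are within distance $n$ of a given word. A greedy choice therefore gives at least $e^{n/2}$ words at pairwise distance at least $n$. Split the antecedents into $4n$ pairs, and let each word select one from each pair. The resulting sets satisfy $|S|=4n$ and $|S\cup S'|\ge5n=r$ for $S\ne S'$.

Consider the points $(u,u_y)=(\chi_S,1/2)$, where $\chi$ denotes an incidence vector. The midpoint of two of them is also the midpoint of $(\chi_{S\cup S'},1)$ and $(\chi_{S\cap S'},0)$, which both satisfy the rule. So a valid inequality cuts off at most one of the points, and some $(\chi_S,1/2)$ survives.

Take the $4n$ facts $x_i$ with $i\notin S$, each of weight $1/(7n)$. Give weight $1/7$ to each of the cardinality rule, $y\Rightarrow y'$, and $(y,y')_2\Rightarrow\mathit{false}$. The surviving point, with $y'=1/2$, is feasible in the relaxation. An assignment that violates fewer than $n$ facts has at least $k$ true antecedents, so it violates one of the other three rules. □

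## 3 Rounding the Convex Hull Relaxation

Suppose that $\mathrm{LP}\le\varepsilon\le1/e$. Put $\lambda=\ln(1/\varepsilon)$ and $L=\lambda-2\ln\lambda>0$. Define
$$F(z)=\begin{cases}1-e^{-z}&\text{if all rules of the system are Horn clauses},\\ \min(1,z)&\text{otherwise.}\end{cases}$$

**Algorithm R**

*step 0.* Find $(u,v)$ in the unit cube with $\sum_j w_jv_j\le\varepsilon$ that satisfies (3), for every rule, whenever $S$ is empty or of the form $\{i\in A:u_i\ge\theta\}$, and $a(S)<r$.

*step 1.* Choose $\theta$ so that $\ln\theta$ is uniform on $[\ln(\varepsilon\lambda),\ \ln(1/\lambda)]$. This interval has length $L$.

*step 2.* Make each $x_i$ false independently with probability $F(u_i/\theta)$, and true otherwise.

For cardinality rules, step 0 is a linear program of linear size, by (2). For threshold rules we proceed as in [6]. Run the ellipsoid method on all inequalities (3), testing at each iterate only the at most $m+1$ required sets per rule. Stop at the first iterate that passes. This takes polynomial time.

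We use two lower tail bounds. If $X$ is a sum of independent $[0,1]$-valued variables with mean $\mu\ge1$, the Chernoff bound gives
$$\Pr[X<1]\le\mu e^{1-\mu}. \tag{4}$$
If $X$ is a sum of independent 0-1 variables with mean $\mu r'$, where $r'$ is a positive integer and $\mu\ge1$, then Theorem 5 of [2] gives
$$\Pr[X<r']\le e^{-\mu}(e/2)^{\exp(1-\mu)}\le\tfrac12e^{1-\mu}. \tag{5}$$

**Lemma 2** *Fix $\theta$ and a rule with $t>0$, and let $z=t/\theta$. The antecedent is true after step 2 with probability at most $\varphi(z)$, defined as follows. In a system of Horn clauses, $\varphi(z)=e^{-z}$. In other systems, $\varphi(z)=1$ for $z<1$. For $z\ge1$ it is $\frac12e^{1-z}$ for a cardinality rule and $ze^{1-z}$ for a threshold rule.*

*Proof.* For a Horn clause, $r=1$ and (3) gives $\sum_{i\in A} u_i\ge t$. So the probability is $\exp(-\sum_{i\in A} u_i/\theta)\le e^{-z}$.

In the other cases let $z\ge1$ and $S=\{i\in A:u_i\ge\theta\}$. All variables in $S$ become false. We are done if $a(S)\ge r$, so let $r'=r-a(S)\ge1$. Each $i\in A\setminus S$ becomes false with probability exactly $u_i/\theta$.

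Let $X$ be the sum of $\min(a_i,r')$ over those that do. By (3), $\mathbb EX\ge r'z$. The antecedent is true only if $X<r'$. Apply (5) to $X$ for a cardinality rule, and (4) to $X/r'$ for a threshold rule. Both bounds decrease in $\mu$ for $\mu\ge1$. □

**Lemma 3** *Algorithm R violates a given rule with probability at most*
$$\frac1L\Bigl(c+\frac{v}{\varepsilon\lambda}\Bigr)+\varepsilon,\qquad\text{where}\quad c=\int_0^\infty F(z)\varphi(z)\,\frac{dz}{z}.$$

*Proof.* Fix $\theta$. The function $F$ is nondecreasing and 1-Lipschitz, and $u_y\le t+v$. Hence $F(u_y/\theta)\le F(z)+v/\theta$.

If $y$ is a variable, it is false with probability $F(u_y/\theta)$. If it is the constant *false*, then $u_y=1$ and $1\le F(1/\theta)+\varepsilon$, because $1/\theta\ge\lambda\ge1$. In either case $y$ is independent of the antecedent. So the rule is violated with probability at most
$$F(z)\varphi(z)+v/\theta+\varepsilon,$$
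where the first term is absent if $t=0$.

Now average over $\theta$. For $t>0$, $\ln z$ is uniform on an interval of length $L$, so the first term has mean at most $c/L$. Finally, $\mathbb E[1/\theta]\le1/(\varepsilon\lambda L)$. □

The three integrals are
$$\int_0^\infty\frac{e^{-z}-e^{-2z}}{z}\,dz=\ln2,\qquad 1+\frac e2\int_1^\infty\frac{e^{-z}}z\,dz<1.3,\qquad 1+\int_1^\infty e^{1-z}dz=2 .$$
Summing Lemma 3 with the weights $w_j$ gives the main result of this section.

**Theorem 2** *Suppose $\mathrm{LP}\le\varepsilon\le1/e$, and let $\lambda=\ln(1/\varepsilon)$. Algorithm R runs in randomized polynomial time and violates expected weight at most*
$$\frac{c+1/\lambda}{\lambda-2\ln\lambda}+\varepsilon .$$
*Here $c=\ln2$ for systems of Horn clauses, $c<1.3$ for systems of Horn cardinality rules, and $c=2$ for systems of threshold rules. There is no restriction on the lengths or coefficients of the rules.* □

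Since $\mathrm{LP}\le\mathrm{OPT}$, the theorem applies whenever some assignment violates weight at most $\varepsilon$. By [8], its order of magnitude is optimal among polynomial algorithms under the Unique Games Conjecture.

## 4 Tightness of the Convex Hull Relaxation

For a class of rules, let $g(\varepsilon)$ be the supremum of OPT over systems with $\mathrm{LP}\le\varepsilon$. We write $g_H$ for Horn clauses and $g_C$ for Horn cardinality rules.

Both constructions below use levels $0,\ldots,T$, each with $N$ variables. A *random rule of weight $W$* stands for all its possible outcomes, each weighted by $W$ times its probability. The variables of a rule are drawn uniformly from the stated levels, without replacement.

We compute violation probabilities as if the draws were with replacement. The error tends to zero as $N\to\infty$, uniformly over assignments, so it does not affect the supremum. Weights are normalized at the end.

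**Lemma 4** *For every integer $T\ge1$, we have $g_H(2^{-T})\ge1/(T+3)$.*

*Proof.* Put $J_1=1$, and let $J_{i+1}$ equal $1$ or $J_i+1$, each with probability $1/2$. For $i=1,\ldots,T$ take a random Horn clause of weight 1. Its consequent is from level $i$, and it has $2^{J_i}$ antecedents from level $i-J_i$. Add a random fact of weight 2 on level 0, and a random denial of weight 1 on level $T$. The total weight is $T+3$.

Set $u=2^{i-T}$ on level $i$. By (1), every rule except the facts holds with $v=0$. The facts hold with $v=2^{-T}$. Hence $\mathrm{LP}\le2^{-T}$.

Now take any assignment, and let $s_i$ be the fraction of true variables on level $i$. Put
$$Y_i=(s_{i-J_i})^{2^{J_i}},\qquad P_i=\mathbb EY_i .$$
The $i$th random clause is violated with probability $(1-s_i)P_i$. We have $P_1=s_0^2$, and $Y_{i+1}$ equals $s_i^2$ or $Y_i^2$ with probability $1/2$ each. Therefore
$$P_i-P_{i+1}=\mathbb E\Bigl[Y_i-\frac{s_i^2+Y_i^2}{2}\Bigr]\le\mathbb E[Y_i-s_iY_i]=(1-s_i)P_i .$$
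Sum this over $i<T$ and add the term for $i=T$. This gives
$$\sum_{i=1}^T(1-s_i)P_i\ \ge\ s_0^2-s_TP_T\ \ge\ 1-2(1-s_0)-s_T .$$
The facts and denials contribute $2(1-s_0)+s_T$. So the violated weight is at least 1 out of $T+3$. □

**Lemma 5** $\displaystyle\liminf_{\varepsilon\to0}\,g_C(\varepsilon)\ln(1/\varepsilon)\ge1$.

*Proof.* Fix an integer $q\ge2$ and a real $h>0$. For $j=1,\ldots,q$ put $\ell_j=\lfloor h^{-1}\ln(q/j)\rfloor$. Let $\ell=\ell_1$, and let $\bar\ell$ be the mean of the $\ell_j$. Take $T=\lceil h^{-1}\ln(1/\varepsilon)\rceil$. A level index below 0 is read as 0, and one above $T$ as $T$. Let $m$ be a large multiple of $q$.

For each $i=-\ell,\ldots,T-1$ take the following random rule of weight 1. Choose $j$ uniformly, draw $m$ antecedents from level $i$ and the consequent from level $i+\ell_j$, and set $r=jm/q$. Add a random fact on level 0 and a random denial on level $T$, each of weight $\bar\ell$.

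Set $u=e^{h(i-T)}$ on level $i$, for $0\le i\le T$. In each cardinality rule the antecedents have a common value $u$ with $u\le u_y\le(q/j)u$. So (1) holds with $v=0$. The denials also hold with $v=0$, and the facts cost $e^{-hT}\le\varepsilon$ per unit weight. Hence $\mathrm{LP}\le\varepsilon$.

Take any assignment, let $f_i$ be the fraction of false variables on level $i$, and fix $\delta>0$. If $f_i<j/q-\delta$, Chebyshev's inequality shows that $r$ or more antecedents are false with probability at most $1/(4m\delta^2)$. So for given $i$ and $j$, the rule is violated with probability at least
$$f_{i+\ell_j}-\mathbf 1[f_i\ge j/q-\delta]-\frac1{4m\delta^2}.$$
The mean of the indicator over $j$ is at most $f_i+\delta$. For each $j$, moreover,
$$\sum_{i=-\ell}^{T-1}(f_{i+\ell_j}-f_i)=\ell_j(f_T-f_0).$$
The facts and denials contribute $\bar\ell(f_0+1-f_T)$. The violated weight is therefore at least $\bar\ell-(T+\ell)\bigl(\delta+1/(4m\delta^2)\bigr)$.

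Letting $m\to\infty$ and then $\delta\to0$, we get $g_C(\varepsilon)\ge\bar\ell/(T+\ell+2\bar\ell)$. So the limit inferior is at least
$$h\bar\ell\ \ge\ \frac1q\sum_{j=1}^q\ln\frac qj-h .$$
This tends to $\int_0^1\ln(1/a)\,da=1$ as $q\to\infty$ and $h\to0$. □

Theorem 2 and the two lemmas together give the following.

**Theorem 3** *As $\varepsilon\to0$,*
$$g_H(\varepsilon)=\frac{1+o(1)}{\log_2(1/\varepsilon)},\qquad\quad \frac{1-o(1)}{\ln(1/\varepsilon)}\le g_C(\varepsilon)\le\frac{1.3}{\ln(1/\varepsilon)} .$$
□

Thus, for small $\varepsilon$, the relaxation of cardinality rules is strictly looser than that of Horn clauses, by a factor between $1.44$ and $1.88$.

## 5 Properties of Other Rules

We first determine how far the antecedents can be generalized. Let $\mathcal F$ be a class of monotone Boolean functions, none identically true. Let $g_{\mathcal F}$ be the function $g$ for systems that consist of facts and of rules with antecedents in $\mathcal F$.

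Call $\mathcal F$ *diffuse* if for every $\delta\in(0,1)$ there is an $\eta>0$ with the following property. Take any antecedent in $\mathcal F$ and any convex combination $p$ of its blockers. Form a random set from all $i$ with $p_i>\eta$, together with each other $i$ independently with probability $\delta$. Then this set is a blocker with probability at least $1-\delta$.

**Theorem 4** *We have $g_{\mathcal F}(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $\mathcal F$ is diffuse.*

*Proof.* Let $\mathcal F$ be diffuse. Fix $\delta$ and its $\eta$, and take a solution of the relaxation with value at most $\varepsilon$. Choose $\ln\theta$ uniformly in $[\frac12\ln\varepsilon,0)$. Make $x_i$ false if $u_i>\theta$. Otherwise make it false independently with probability $\delta$.

A rule with $u_y\le\theta$ is violated with probability at most $\delta$. The same holds if $t\ge\theta/\eta$, because by Lemma 1 every $i$ with $p_i>\eta$ then has $u_i>\theta$. In the remaining case $\theta<u_y<v+\theta/\eta$. Then either $v>\theta\ge\sqrt\varepsilon$, or $\theta<u_y<\theta(1+1/\eta)$. The expected violated weight is thus at most
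$$\delta+\sqrt\varepsilon+\frac{2\ln(1+1/\eta)}{\ln(1/\varepsilon)} .$$
Since $\delta$ was arbitrary, $g_{\mathcal F}(\varepsilon)\to0$.

Conversely, suppose the property fails for some $\delta$. For any $\eta\in(0,1)$, choose an antecedent and a $p$ that violate it. Take $N$ facts of total weight $1/2$. Add a random rule of weight $1/2$ with this antecedent and the consequent *false*. Fill the positions having $p_i>\eta$ with new variables, and the other positions with random variables from the facts.

Setting $u=1$ on the new variables and $u=\eta$ on the others shows that $\mathrm{LP}\le\eta$. An assignment either violates a fraction $\delta$ of the facts or, by monotonicity, violates the random rule with probability at least $\delta-o(1)$ as $N\to\infty$. Hence $g_{\mathcal F}(\eta)\ge\delta/2$ for every such $\eta$. □

By Theorem 2, threshold antecedents are diffuse. The antecedents "each of $n$ disjoint groups of $b$ propositions has a true member" are not. To see this, take $p_i=1/n\le\eta$. The random set contains a whole group with probability at most $n\delta^b$, which tends to zero with $b$.

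We turn to constraints that need not be Horn. A *constraint language* is a finite set of relations on a finite domain $D$. It has *bounded width* if local consistency checking decides satisfiability. An algorithm has *loss* $G(\varepsilon)$ if it violates an expected fraction at most $G(\varepsilon)$ of the constraints whenever some assignment violates a fraction at most $\varepsilon$.

We use two results of Barto and Kozik [4].

(a) Every language of bounded width reduces to one of bounded width that is a core and has relations of arity at most two. (A language is a *core* if all its endomorphisms are bijective.) Loss $G(\varepsilon)$ for the latter gives loss $O(G(O(\varepsilon)))$ for the former.

We may assume that each constraint has two distinct variables, by giving each constraint on one variable a new, unrestricted second variable.

Suppose an instance is supplied with nonempty sets $P_x\subseteq D$. Suppose also that each constrained pair has relations $P_{xy}=P_{yx}^{-1}$ contained in its constraints. For $A\subseteq P_x$, write $A+(x,y)$ for the image of $A$ under $P_{xy}$. Extend this to $A+p$ for a walk $p$ along constrained pairs, and write $A-p$ for the image along the reversed walk. These data form a *weak Prague instance* if the following hold for all $A\subseteq P_x$ and all closed walks $p,p'$ at $x$.

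- (P1) Each $P_{xy}$ has projections $P_x$ and $P_y$.
- (P2) $A+p=A$ implies $A-p=A$.
- (P3) $A+p+p'=A$ implies $A+p=A$.

(b) Over a language as in (a), an instance that can be supplied with such data is satisfiable, and a solution can be found in polynomial time.

The following proof keeps the plan of [4], which discards constraints until (P1)–(P3) hold. What is new is that the chance of discarding a constraint is made integrable over all scales, as in Lemma 3.

**Theorem 5** *Every finite constraint language of bounded width has a randomized polynomial algorithm with loss $O(1/\log(1/\varepsilon))$. The constant depends on the language.*

*Proof.* Apply (a), and let $q=|D|\ge2$. The standard semidefinite relaxation supplies vectors $\mathbf x_a$, for each variable $x$ and each $a\in D$, with three properties. All inner products are nonnegative. We have $\mathbf x_a\cdot\mathbf x_b=0$ for $a\ne b$. The sum $\sum_a\mathbf x_a$ is the same unit vector for every $x$.

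For a constraint $R$ on $(x,y)$, the numbers $\pi(a,b)=\mathbf x_a\cdot\mathbf y_b$ form a probability distribution with marginals $\|\mathbf x_a\|^2$ and $\|\mathbf y_b\|^2$. Let $v$ be its mass outside $R$. We can find such vectors with average $v$ at most $2\varepsilon$. Write $\mathbf x_A=\sum_{a\in A}\mathbf x_a$.

Choose $\ln\theta$ uniformly in $[\frac12\ln\varepsilon,0]$, and put
$$P_x=\{a:\|\mathbf x_a\|^2>\theta\},\qquad P_{xy}=\{(a,b):\pi(a,b)>\theta\}.$$
Choose independently a standard Gaussian vector $\mathbf g$ and a uniform $\xi\in[0,1)$. Give each $A\subseteq P_x$ the *height* $\lfloor\|\mathbf x_A\|^2/\theta+\xi\rfloor$ and the *color* $\lfloor\mathbf g\cdot\mathbf x_A/\sqrt\theta+\xi\rfloor$.

Fix a constraint. Let $M$ be the set of positive numbers among the values and marginals of its $\pi$, so that $|M|\le q^2+2q$. Put
$$\rho=\max_{\mu\in M}\ \min(\mu/\theta,\ \theta/\mu).$$
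Every value and marginal is either at most $\rho\theta$ or at least $\theta/\rho$.

Discard the constraint if $v>\theta$ or $\rho>1/(2q^2)$. If it remains, then $P_{xy}\subseteq R$. The sets $P_x$ and $P_y$ are nonempty, since some marginal of each variable is at least $1/q>\rho\theta$. Also (P1) holds, since a marginal above $\theta$ exceeds $q\theta$.

Let $A\subseteq P_x$ and $B=A+(x,y)$. By (P1), $B+(y,x)\supseteq A$. Call the step from $A$ to $B$ *reversible* if equality holds. With bars denoting complements in $D$, we have
$$\|\mathbf x_A-\mathbf y_B\|^2=\pi(\bar A\times B)+\pi(A\times\bar B),\qquad \|\mathbf y_B\|^2-\|\mathbf x_A\|^2=\pi(\bar A\times B)-\pi(A\times\bar B).$$
The set $A\times\bar B$ is disjoint from $P_{xy}$. If the step is not reversible, then $\bar A\times B$ meets $P_{xy}$. The squared norm then grows by at least $\theta/\rho-q^2\rho\theta>\theta$, so the height strictly increases.

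If the step is reversible, both displayed quantities have absolute value at most $q^2\rho\theta$. The height then changes with probability at most $q^2\rho$. The color changes with probability at most
$$\mathbb E\,|\mathbf g\cdot(\mathbf x_A-\mathbf y_B)|/\sqrt\theta\ \le\ q\sqrt\rho .$$

Distinct sets $A,A'\subseteq P_x$ satisfy $\|\mathbf x_A-\mathbf x_{A'}\|^2\ge\theta/\rho$. They have the same color only if $|\mathbf g\cdot(\mathbf x_A-\mathbf x_{A'})|<\sqrt\theta$, which has probability at most $\sqrt\rho$.

Now also discard the constraint in two further cases. The first is that a reversible step along it, in either direction, changes height or color. The second is that two subsets of $P_x$, or two subsets of $P_y$, share a color.

Along the remaining constraints, height never decreases. So a walk that returns to its starting set uses only reversible steps, which gives (P2). Color is constant along such a walk, and color identifies a subset of $P_x$, which gives (P3). By (b), we can satisfy all remaining constraints.

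Given $\theta$, a constraint is discarded with probability at most $v/\theta+C_q\sqrt\rho$, where $C_q$ depends only on $q$. For each $\mu>0$,
$$\int_0^\infty\sqrt{\min(\mu/\theta,\ \theta/\mu)}\ \frac{d\theta}{\theta}=4 .$$
The expected fraction discarded is therefore at most $2\sqrt\varepsilon+8C_q(q^2+2q)/\ln(1/\varepsilon)$. □

Horn clauses with at most three literals have bounded width. By [8], under the Unique Games Conjecture, no bound of smaller order holds for all these languages.

## 6 Future Work

The exact constant for $g_C$ remains open within the range given by Theorem 3. The constant $\ln2$ for Horn clauses is exact for the convex hull relaxation, and we have not determined whether semidefinite programming improves it.

Hooker and Yan also proposed rules whose consequent is itself a cardinality condition. Theorem 2 does not extend to these as it stands. Give equal weight to the fact $x$, the rule $x\Rightarrow(y_1,\ldots,y_n)_n$, and the clause $(y_1,\ldots,y_n)_n\Rightarrow\mathit{false}$. Then $\mathrm{OPT}=1/3$, while $y_i=1-1/n$ gives $\mathrm{LP}\le1/(3n)$. It would be useful to know which other measures of violation restore a guarantee for such rules.
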